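# The Cost of Independent Transitions in State Aggregation Learning with Frequent Anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

A soft state aggregation $P=UV^\top$ replaces a Markov chain on $p$ states by a reduced chain $Q=V^\top U$ on $r$ meta-states. The bounds of Duan, Ke and Wang for the two factors give, at best, an error of order $\sqrt{p/n}$ for $Q$ from $n$ independent transitions. We determine how far this can be improved when $r$ is fixed, $U$ is well conditioned, the mixing time is bounded, and every meta-state has a frequently visited anchor, which is either a state or a zone of a known partition.

The minimax error from independent transitions is of order $\min\{1,n^{-1/2}+p/(n\log n)\}$. From a single trajectory it is of order $\min\{1,n^{-1/2}+p/n^{3/2}\}$, so independence costs polynomially many samples. If all stationary probabilities are within a fixed factor $\rho>1$ of uniform, about $\sqrt p$ steps of a trajectory suffice, whereas consistency from independent transitions requires $n\ge p^{1-o(1)}$. For $\rho$ close to one, the limiting error from independent transitions drops at each of the sample sizes $p^{2/3},p^{3/4},p^{4/5},\ldots$, and we find its order on every step.

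## 1 Introduction

Soft state aggregation [12] writes the transition matrix of a large Markov chain as $P=UV^\top$. The rows of $U$ send states to meta-states, and the columns of $V$ send meta-states back to states. The small model used afterwards is the *reduced chain* $Q=V^\top U$. It has the same nonzero eigenvalues as $P$, and it governs the multi-step dynamics through $P^{t+1}=UQ^tV^\top$.

Duan, Ke and Wang [4] introduced anchor states to make the factors identifiable. They estimated $U$ and $V$ from $n$ independent stationary transitions, with leading error $\sqrt{p/n}$ up to logarithms. Multiplying their estimates gives the same bound for $Q$. This rate is natural for the factors, which have order $p$ entries, but $Q$ has only $r^2$ entries. We ask how much better it can be estimated. The question has no counterpart in the topic models that motivated [4], because $V^\top U$ is defined only when the "documents" and the "words" are the same set.

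Two hypotheses of [4] look like technical conveniences: the transitions are independent, and $\pi_{\max}/\pi_{\min}$ is bounded. We show that each of them changes the power of $p$ in the sample complexity of learning $Q$.

We work with fixed $r$, a well-conditioned $U$, bounded mixing time, and anchors whose stationary mass is bounded below. The minimax errors, truncated at one, have the following orders.

| Stationary distribution | Independent transitions | One trajectory |
|---|---|---|
| arbitrary | $\dfrac1{\sqrt n}+\dfrac p{n\log n}$ | $\dfrac1{\sqrt n}+\dfrac p{n^{3/2}}$ |
| $\rho^{-1}\le p\pi_j\le\rho$ | $\left(\dfrac{\rho-1}{\rho+1}\right)^K$ for $p^{1-\frac1{K+2}}\ll n\ll p^{1-\frac1{K+3}}$ | $\dfrac1{\sqrt n}+\dfrac{\sqrt p}n$ |

The lower left entry holds as $p\to\infty$, for fixed $\rho>1$ and each fixed integer $K\ge0$. Its lower bound uses chains that satisfy the regularity conditions of [4]. All four lower bounds remain true when the anchors are revealed to the estimator.

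## 2 Related Literatures

Minimax estimation of a low-rank transition matrix was studied in [18, 19]. A later version of [4] extends its factor bounds to a trajectory, at the price of a mixing-time factor, and [9] sharpens the corresponding topic-model analysis. These guarantees require at least order $p$ observations. Without anchors, a linear sample size is needed even to distinguish a two-state hidden Markov model from uniform noise [7]. This is one reason to study the sublinear regime with frequent anchors. We know of no earlier minimax rate for the reduced chain.

Our tools come from the estimation of properties of discrete distributions. Moment matching leading to exponents $1-1/k$ appears in [11], and sample sizes of order $p/\log p$ appear in [15]. We adapt the Chebyshev estimator and the size-biased prior of Wu and Yang [16]. Kong and Valiant [10] found a related dependence of the exponent on a condition number in regression. The weights in our algorithm follow the flattening method of [3]. Masking light states by heavier ones, which produces the exponent $2/3$, comes from closeness testing [1, 2]. Comparing moments at two lags is the principle behind spectral learning of hidden Markov models [6], where anchors have also been used [13].

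The closest rate is for the average treatment effect with a $d$-valued covariate. Zeng et al. [17] proved a lower bound of order $n^{-1/2}+d/(n\log n)$, and a matching estimator is reported in [14]. All variables in that functional are observed. Here the meta-states are latent, and their factors cannot be estimated consistently when $n=o(p)$.

Transition data and trajectories have also been compared in offline reinforcement learning. Under value-function realizability, the hardness results of [5] for transition data have counterparts for trajectories, and trajectories give no worst-case advantage over admissible transition data for policy evaluation [8]. For the reduced chain they give a polynomial advantage.

## 3 The Reduced Chain Model

Let $P=UV^\top$, where $U,V\in\mathbb R_+^{p\times r}$, $U\mathbf 1=\mathbf 1$, $V^\top\mathbf 1=\mathbf 1$ and $r\ge2$. Write $u_j^\top$ and $v_j^\top$ for the rows of the factors. Let $\pi$ be the stationary distribution, $\Pi=\operatorname{diag}(\pi)$ and $\alpha=U^\top\pi$. Then
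$$\pi=V\alpha,\qquad Q=V^\top U=\sum_jv_ju_j^\top .$$
A state $j$ is an *anchor* of meta-state $k$ if $v_j$ is a positive multiple of $e_k$.

The estimator is given a partition of the states into *zones*. The partition into singletons is allowed and carries no side information.

**Assumption 1 (Frequent Anchors).** For each meta-state $k$, some zone of stationary mass at least $\gamma$ consists of anchors of $k$. The estimator is not told which zones these are.

**Assumption 2 (Conditioning and Mixing).** We have $\lambda_{\min}(U^\top\Pi U)\ge\gamma$. Moreover, $Q^{t_*}\ge\frac12\mathbf 1\alpha^\top$ entrywise for some positive integer $t_*\le1/\gamma$.

The chain is *$\rho$-balanced* if $\rho^{-1}\le p\pi_j\le\rho$ for all $j$.

We observe either $n$ independent pairs $(X_t,X_t')$ with law $\Pi P$, or a stationary trajectory $X_0,\ldots,X_n$. The loss is
$$L(\hat Q,Q)=\min_\Sigma\|\hat Q-\Sigma Q\Sigma^\top\|,$$
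where $\Sigma$ ranges over permutation matrices. All norms are Euclidean or Frobenius.

Let $\mathcal R_{\rm ind}$ and $\mathcal R_{\rm tra}$ be the minimax expected losses in the two sampling schemes under Assumptions 1–2, maximized over the partition. A superscript $\rho$ restricts the class to $\rho$-balanced chains. Constants $c,C$ and those implicit in $\asymp$ depend only on $r$ and $\gamma$, unless a subscript indicates otherwise.

1. **Relation to the model of [4].** There, an anchor may have mass of order $1/p$, and no partition is supplied. Assumption 1 is stronger. It describes a landmark state that is visited often or, in a balanced chain, a whole region of anchors. This strengthens our lower bounds and restricts our upper bounds.

2. **Relation to ratio functionals.** Let $Z$ be the meta-state through which a transition $(X,X')$ passes. Then
$$\alpha_kQ_{kl}=\sum_{j:\pi_j>0}\frac{\mathbb P(Z=k,X'=j)\,\mathbb P(X=j,Z=l)}{\pi_j}.$$
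With independent transitions, arrivals at $j$ must be matched with departures from $j$, and the result must be divided by the unknown $\pi_j$. A trajectory supplies the matching with the correct weights.

## 4 Reduced Chain Learning

We first merge the infrequent zones, which leaves a bounded number $h$ of *cells*. Let $g(j)\in\{e_1,\ldots,e_h\}$ indicate the cell of $j$, and set $B=\sum_jv_jg(j)^\top$. Call an $r\times h$ matrix *anchored* if it is row-stochastic and, for every $k$, has a column $d_ke_k$ with $d_k\ge\gamma$.

For any vector-valued function $f$ on the states, put $W=\sum_j\pi_jf(j)u_j^\top$. Then
$$\mathbb E f(X_t)g(X_{t+1})^\top=WB,\qquad \mathbb E f(X_t)g(X_{t+2})^\top=WQB. \tag{1}$$
If $W$ has rank $r$ and $B$ is anchored, these two matrices determine $Q$ up to relabeling. The identities hold even for a very noisy $f$, so we can build $f$ from the few states that are visited repeatedly.

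Independent transitions do not contain $X_{t+2}$. In that case we replace $g(X_{t+2})$ by an estimate of its conditional mean $\psi_j=B^\top u_j$ at $j=X_{t+1}$. A polynomial $q$ is used to reduce the bias of this estimate.

Let $m=\lfloor n/8\rfloor$ and $\theta=m/(m+p)$. From independent transitions, take three batches of size $m$ and a fourth of independent size $\operatorname{Poi}(m)$. From a trajectory, take three segments of $m+2$ states, separated by $m$ steps, and write $X_t'=X_{t+1}$. In the first three batches, sums run over $m$ values of $t$.

**Algorithm 1** Learning the Reduced Chain.

**Input:** the batches, the zones, $r$, $\gamma$, and a polynomial $q$ with $q(0)=1$.

1. In batch 1, let $N_j=\#\{t:X_t=j\}$ and $\omega_j=1/(1+N_j)$. Keep as cells the zones of empirical frequency at least $\gamma/2$, and merge the others into one cell. This defines $g$, with $h\le1+2/\gamma$.
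2. In batch 2, compute $f(j)=\omega_j\sum_{t:X_t=j}g(X_t')$.
3. For independent transitions only, let $N_j'$ count the transitions out of $j$ in batch 4, and let $\bar g_j$ be the average of $g(X')$ over them. Set
$$\hat\psi_j=\bigl(1-q^{(N_j')}(0)\bigr)\bar g_j,$$
where $q^{(k)}$ is the $k$th derivative. This is zero when $N_j'=0$.
4. In batch 3, compute $\hat G=m^{-1}\sum_tf(X_t)g(X_t')^\top$ and
$$\hat H=\frac1m\sum_tf(X_t)\hat\psi_{X_t'}^\top\quad\text{or}\quad\hat H=\frac1m\sum_tf(X_t)g(X_{t+2})^\top,$$
for independent transitions or a trajectory, respectively.
5. Minimize $\|\hat G-B'^\top M'B'\|+\|\hat H-B'^\top M'A'\|$ over anchored $B'$, symmetric $M'\succeq\gamma^2\theta I$, and $A'\in\mathbb R^{r\times h}$.

**Output:** a stochastic matrix $\hat Q$ minimizing $\|A'-\hat QB'\|$.

If $h<r$, or if the data do not suffice for the batches, output any stochastic matrix. The dimension of the optimization in Step 5 does not depend on $p$ or $n$.

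## 5 Main Statistical Results

Below, $\gamma_0>0$ is a constant that depends only on $r$. We begin with the sampling scheme of [4].

**Theorem 1 (Independent transitions).** If $\gamma\le\gamma_0$, $n\ge2$ and $p\ge r+2$, then
$$\mathcal R_{\rm ind}\asymp\min\Bigl\{1,\ \frac1{\sqrt n}+\frac p{n\log n}\Bigr\}.$$
The lower bound holds for the partition into singletons.

We next add a bound on the stationary probabilities.

**Theorem 2 (Independent transitions from a balanced chain).** Fix $\rho>1$, $\gamma\le\gamma_0/\rho^2$ and an integer $K\ge0$. Put $\kappa=(\rho-1)/(\rho+1)$, and let $p\to\infty$.

(i) If $n/p^{1-1/(K+3)}\to0$, then $\liminf\mathcal R^\rho_{\rm ind}\ge c\kappa^K$.

(ii) If $n/p^{1-1/(K+2)}\to\infty$, then $\limsup\mathcal R^\rho_{\rm ind}\le C\kappa^K$.

The constants $c,C$ do not depend on $K$ or $\rho$.

Finally, we consider the same chains observed along a trajectory.

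**Theorem 3 (One trajectory).** If $\gamma\le\gamma_0$, $n\ge2$ and $p\ge r+2$, then
$$\mathcal R_{\rm tra}\asymp\min\Bigl\{1,\ \frac1{\sqrt n}+\frac p{n^{3/2}}\Bigr\}.$$
If also $\rho>1$, $\gamma\le\gamma_0/\rho^2$ and $p\ge p_0(r,\rho)$, then
$$\mathcal R^\rho_{\rm tra}\asymp\min\Bigl\{1,\ \frac1{\sqrt n}+\frac{\sqrt p}n\Bigr\}.$$

Algorithm 1 attains all the upper bounds.

**Remark (The cost of independence).** A small error $\epsilon$ requires order $\epsilon^{-2}+(p/\epsilon)^{2/3}$ steps of a trajectory. Even a small constant error requires order $p/\log p$ independent transitions. At $n=p$, the two minimax errors are of order $p^{-1/2}$ and $1/\log p$.

**Remark (Infinitely many thresholds).** By Theorem 2, $\mathcal R^\rho_{\rm ind}\to0$ if and only if $\liminf\log n/\log p\ge1$. This holds however close the fixed $\rho>1$ is to one. Once $C\kappa<c$, the limiting risk drops strictly at every exponent $(K+2)/(K+3)$: it is at least $c\kappa^K$ below that exponent and at most $C\kappa^{K+1}$ above it.

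**Remark (Comparison with existing bounds).** The chains used for Theorem 2(i) satisfy the hypotheses of Theorems 1–2 of [4], with $\pi_{\max}/\pi_{\min}\le\rho^2$ and suitable values of the other constants; see Appendix B.3. Here $\lambda_{\min}(P^\top P)$ is read as the smallest nonzero eigenvalue. Consequently, the sample size required in [4] cannot be lowered to $p^{1-\delta}$ for any $\delta>0$. This remains so if only $\operatorname{tr}Q$ is wanted and a constant fraction of the states are labeled anchors.

**Remark (Limitations).** We do not track the dependence on $r$ and $\gamma$. Our upper bounds do not cover anchors of mass $1/p$ in the absence of informative zones.

## 6 The Hard Instances

All our lower bounds use one family with two meta-states, denoted $+$ and $-$. A state is a pair $(j,y)$ consisting of a *label* $j$ and a sign $y$. Label $j$ has probability $w_j$ and parameters $a_j,b_j\in[-1,1]$. Set
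$$U_{(j,y),\pm}=\frac{1\pm a_jy}2,\qquad V_{(j,y),\pm}=w_j\frac{1\pm b_jy}2 .$$
Then $\pi_{(j,y)}=w_j/2$ and
$$P_{(i,y),(j,y')}=\frac{w_j}2(1+a_ib_jyy'),\qquad Q=\frac12\begin{pmatrix}1+\beta&1-\beta\\1-\beta&1+\beta\end{pmatrix},\qquad \beta=\sum_jw_ja_jb_j. \tag{2}$$
We always include a label $0$ with $a_0=0$ and $b_0=1$. Its two states are the anchors.

With independent transitions, an occurrence of $j$ involves $a_j$ or $b_j$, but not both. We will correlate the sign of $a_jb_j$ with the weight $w_j$ so that it nearly cancels among the labels seen $2,3,\ldots,K+1$ times, but does not cancel in $\beta$. Along a trajectory, a single occurrence involves both parameters, and this cancellation no longer hides $\beta$.

## 7 Summary

With frequent anchors, fixed $r$, and bounded conditioning and mixing time, the reduced chain can be learned from $o(p)$ observations. The size of the saving depends on how the observations are collected. A trajectory saves a power of $p$. Independent transitions save a logarithmic factor in general and, for consistent estimation of balanced chains, a factor $p^{o(1)}$. The rates for anchors of vanishing mass remain open.

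## References

[1] T. Batu, L. Fortnow, R. Rubinfeld, W. Smith, and P. White. Testing that distributions are close. *FOCS*, 2000.

[2] S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.

[3] I. Diakonikolas and D. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

[4] Y. Duan, Z. T. Ke, and M. Wang. State aggregation learning from Markov transition data. arXiv:1811.02619; later version in *NeurIPS*, 2019. Theorem numbers refer to the version with independent transitions.

[5] D. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

[6] D. Hsu, S. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. arXiv:0811.4413.

[7] Q. Huang, S. Kakade, W. Kong, and G. Valiant. Recovering structured probability matrices. arXiv:1602.06586.

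[8] Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.

[9] Z. T. Ke and J. Wang. Entry-wise eigenvector analysis and improved rates for topic modeling on short documents. arXiv:2405.17806.

[10] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[11] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 2009.

[12] S. Singh, T. Jaakkola, and M. Jordan. Reinforcement learning with soft state aggregation. *NIPS*, 1995.

[13] K. Stratos, M. Collins, and D. Hsu. Unsupervised part-of-speech tagging with anchor hidden Markov models. *TACL*, 2016.

[14] J. Tan and V. Syrgkanis. CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

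[15] G. Valiant and P. Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

[16] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. arXiv:1504.01227.

[17] Z. Zeng, S. Balakrishnan, Y. Han, and E. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

[18] A. Zhang and M. Wang. Spectral state compression of Markov processes. arXiv:1802.02920.

[19] Z. Zhu, X. Li, M. Wang, and A. Zhang. Learning Markov models via low-rank optimization. arXiv:1907.00113.

# Appendices

## A Rationale of Algorithm 1

The loss of a stochastic matrix is bounded. We may therefore assume that $n$ is large and discard events of probability $O(1/n)$.

An anchor zone of meta-state $k$ has stationary mass $\alpha_kd_k$, where $d_k$ is its mass under the $k$th column of $V$. Thus Assumption 1 gives $\alpha_k,d_k\ge\gamma$. Together with $\pi=V\alpha$ and Assumption 2, this yields
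$$V_{jk}\le\pi_j/\gamma,\qquad P_{ij}\le\pi_j/\gamma,\qquad P^{t_*+1}\ge\tfrac12\mathbf 1\pi^\top. \tag{3}$$

By the last inequality, $P^{t_*+1}$ is the average of $\mathbf 1\pi^\top$ and another stochastic matrix that preserves $\pi$. It therefore contracts total variation distances, and mean-zero functions in $L^2(\pi)$, by a factor $1/2$. The trajectory segments are consequently within $Ce^{-cm}$ of independent in total variation, and we treat them as independent. Summing covariances gives
$$\operatorname{Var}\Bigl(\sum_{t=1}^m\phi_t\Bigr)\le Cm\,\mathbb E\phi_1^2 \tag{4}$$
for $\phi_t=\phi(X_t,X_{t+1},X_{t+2})$. The same bound holds for functions of independent transitions. The fourth batch exceeds the available data with probability $O(1/n)$.

### A.1 Moments, stability and risk

Define
$$M=m\sum_j\pi_j^2\omega_ju_ju_j^\top,\qquad x_j=m\pi_j,\qquad \nu=\sum_j\pi_j\frac{x_j}{1+x_j}.$$
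We always have $\nu\le1$, and $\nu\le\rho\theta$ for a $\rho$-balanced chain.

**Proposition 1 (Moments).** The matrix $B$ is anchored with probability at least $1-C/m$. Moreover,
$$M\succeq\gamma^2\theta I,\qquad \mathbb E\sum_j\pi_j\|f(j)\|^2\le C\nu,\qquad \mathbb E\|W-B^\top M\|^2\le C\nu/m.$$

**Proposition 2 (Stability).** Suppose that $B$ is anchored. For any $A\in\mathbb R^{r\times h}$, put $\eta=\|\hat G-B^\top MB\|+\|\hat H-B^\top MA\|$. Then
$$L(\hat Q,Q)\le C\bigl(\eta/\theta+\|A-QB\|\bigr).$$

The second term is not divided by $\theta$. This is what keeps the bias small when $n\ll p$.

**Proposition 3 (Risk).** For a trajectory,
$$\mathbb EL(\hat Q,Q)\le C\Bigl(\frac1{\sqrt m}+\frac1\theta\sqrt{\frac\nu m}\Bigr). \tag{5}$$
For independent transitions, put $s_j=\mathbb E[q^{(N_j')}(0)^2]$. Then
$$\mathbb EL(\hat Q,Q)\le C\Biggl(\sum_j\pi_je^{-x_j}|q(x_j)|+\sqrt{\frac1m+\sum_j\pi_j^2s_j}+\frac1\theta\sqrt{\frac\nu m\Bigl(1+\sum_j\pi_js_j\Bigr)}\Biggr), \tag{6}$$
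where $C$ does not depend on $q$.

### A.2 Proof of propositions

**Proof of Proposition 1.** By (4) and Chebyshev's inequality, each of the $r$ anchor zones is kept with probability at least $1-C/m$. On this event $B$ is anchored.

For a unit vector $x$ we have $|u_j^\top x|\le1$. Since $\sum_j1/\omega_j=p+m$, the Cauchy–Schwarz inequality gives
$$\gamma\le\sum_j\pi_j(u_j^\top x)^2\le\sum_j\pi_j|u_j^\top x|\le\Bigl(\frac{x^\top Mx}m\Bigr)^{1/2}(p+m)^{1/2}.$$
This is the bound on $M$.

By (3), $N_j$ stochastically dominates $\operatorname{Bin}(\lfloor m/(t_*+1)\rfloor,\pi_j/2)$. For $N\sim\operatorname{Bin}(k,s)$, we have $\mathbb E[(N+1)^{-1}(N+2)^{-1}]\le(ks)^{-2}$. Hence
$$\mathbb E\omega_j^2\le C(1+x_j)^{-2}.$$
By (4), the count of $j$ in batch 2 has second moment at most $C(x_j+x_j^2)$. Thus $\mathbb E\|f(j)\|^2\le Cx_j/(1+x_j)$, which proves the second bound.

Finally, $W=\sum_t\pi_{X_t}\omega_{X_t}g(X_t')u_{X_t}^\top$, with the sum taken over batch 2. Given batch 1, its mean is $B^\top M$. By (4),
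$$\mathbb E\|W-B^\top M\|^2\le Cm\sum_j\pi_j^3\,\mathbb E\omega_j^2\le C\nu/m.\qquad\square$$

**Proof of Proposition 2.** Put $\delta=\eta/\theta+\|A-QB\|$. We may assume that $\delta$ is smaller than a suitable constant, and then $\|A\|\le C$.

Every feasible pair in Step 5 satisfies $\|B'^\top z\|\ge\gamma\|z\|$ and $\|B'^\top M'z\|\ge\gamma^3\theta\|z\|$. In particular, the sublevel sets of the objective are compact and a minimizer exists. Since $(B,M,A)$ is feasible, the minimizer satisfies
$$\|B'^\top M'B'-B^\top MB\|+\|B'^\top M'A'-B^\top MA\|\le2\eta.$$
It follows that
$$Bx=Ay\quad\Longrightarrow\quad\|B'x-A'y\|\le C\delta(\|x\|+\|y\|). \tag{7}$$

Selecting the anchor columns of $B$ and dividing by the $d_k$ defines a nonnegative matrix $F$ with $BF=I$ and $\|F\|\le C$. Define $F'$ from $B'$ in the same way. Put $D=B'F$ and $D'=BF'$. Both are nonnegative.

Apply (7) to the columns of $I-FB$ with $y=0$, and then to $x=FAy$. Repeat the first application with the two solutions interchanged. We obtain
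$$B'=DB+O(\delta),\qquad A'=DA+O(\delta),\qquad B=D'B'+O(\delta).$$
Multiplying the first and third identities by $\mathbf 1$ shows that the rows of $D$ and $D'$ sum to $1+O(\delta)$. Multiplying the third by $F$ gives $D'D=I+O(\delta)$. For each $k$, therefore,
$$1-C\delta\le\sum_lD'_{kl}D_{lk}\le(1+C\delta)\max_lD_{lk}.$$
So every column of $D$ has an entry at least $1-O(\delta)$. The row sums force these entries into distinct rows. Hence $D=\Sigma+O(\delta)$ for a permutation matrix $\Sigma$.

We conclude that $A'=\Sigma Q\Sigma^\top B'+O(\delta)$. By the definition of $\hat Q$, we have $\|(\hat Q-\Sigma Q\Sigma^\top)B'\|\le C\delta$. Multiplying by $F'$ finishes the proof. $\square$

**Proof of Proposition 3.** Take $A=QB$ for a trajectory, and $A=\sum_jv_j\hat\psi_j^\top$ for independent transitions. Given all batches except the third, $\hat G$ and $\hat H$ have means $WB$ and $WA$. When $B$ is anchored,
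$$L(\hat Q,Q)\le\frac C\theta\bigl(\|\hat G-WB\|+\|\hat H-WA\|+\|W-B^\top M\|\bigr)+C\|A-QB\|. \tag{8}$$
This follows from Proposition 2 if $\|A-QB\|\le1$, and from boundedness of the loss otherwise.

By (4) and Proposition 1, $\mathbb E\|\hat G-WB\|^2\le C\nu/m$. For a trajectory the same holds for $\hat H-WA$, and (5) follows.

For independent transitions, use $P_{ij}\le\pi_j/\gamma$ and $\|\hat\psi_j\|\le|1-q^{(N_j')}(0)|$. The latter bound is independent of $f$, so
$$\mathbb E\|\hat H-WA\|^2\le\frac{C\nu}m\Bigl(1+\sum_j\pi_js_j\Bigr).$$
Given batch 1, the $\hat\psi_j$ are independent, and $N_j'\sim\operatorname{Poi}(x_j)$. Taylor's formula gives $\mathbb Eq^{(N_j')}(0)=e^{-x_j}q(x_j)$. Setting $\bar g_j=\psi_j$ when $N_j'=0$ does not change $\hat\psi_j$. For $\pi_j>0$ we then find
$$\mathbb E\hat\psi_j-\psi_j=-e^{-x_j}q(x_j)\psi_j,\qquad \mathbb E\|\hat\psi_j-\psi_j\|^2\le2\,\mathbb E\frac{\mathbf 1\{N_j'\ge1\}}{N_j'}+2s_j\le\frac4{x_j}+2s_j.$$
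Now $A-QB=\sum_jv_j(\hat\psi_j-\psi_j)^\top$ and $\|v_j\|\le C\pi_j$. The bias and variance of this sum give the first two terms of (6). Substituting in (8) completes the proof. $\square$

## B Proof of Theorems 1–3

Let $T_K$ be the Chebyshev polynomial of degree $K$. For $\rho>1$, define
$$T_{K,\rho}(z)=T_K\Bigl(\frac{\rho+\rho^{-1}-2z}{\rho-\rho^{-1}}\Bigr),\qquad \Theta=T_{K,\rho}(0)=\frac{\kappa^{-K}+\kappa^K}2.$$
Then $|T_{K,\rho}|\le1$ on $[1/\rho,\rho]$, and $\kappa^K\le1/\Theta\le2\kappa^K$.

### B.1 Upper bounds

**Theorem 3.** Substitute $\nu\le1$, or $\nu\le\rho\theta$, in (5).

**Theorem 2(ii).** By discarding data, we may assume $m\le p$. Take $q(x)=T_{K,\rho}(px/m)/\Theta$. The first sum in (6) is at most $2\kappa^K$.

For $k\le K$, we have $|q^{(k)}(0)|\le C_{K,\rho}(p/m)^k$ and $\mathbb P(N_j'=k)\le(\rho m/p)^k$. Higher derivatives vanish. Hence $s_j\le C_{K,\rho}(p/m)^K$. Since $\nu\le\rho\theta$, the other terms of (6) are at most $C_{K,\rho}(p^{K+1}/m^{K+2})^{1/2}$, which tends to zero.

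**Theorem 1.** We may assume $p\le n\log n$, so that $1/\theta\le C\log n$. Take
$$K=\Bigl\lceil\frac{\log n}{20}\Bigr\rceil,\qquad q(x)=\frac{1-T_K(1-x/K)}{Kx}.$$
This is a polynomial of degree $K-1$, and $q(0)=1$ because $T_K'(1)=K^2$.

For $0\le x\le2K$, we have $|T_K(1-x/K)|\le1$. For larger $x$, this quantity is at most $(2x/K)^K\le e^x$. Thus $xe^{-x}|q(x)|\le2/K$ for all $x\ge0$, and the first sum in (6) is at most $2p/(mK)$.

The Chebyshev recurrence gives $|T_K(z)|\le5^K$ for complex $|z|\le2$. Cauchy's estimate on the circle $|x|=K$ then gives $|q^{(k)}(0)|\le2\cdot5^K$ for $k<K$. For $N\sim\operatorname{Poi}(x)$,
$$x\,\mathbb P(N<K)=\mathbb E[N;N\le K]\le K,\qquad x^2\,\mathbb P(N<K)=\mathbb E[N(N-1);N\le K+1]\le2K^2.$$
Therefore
$$\sum_j\pi_js_j\le\frac{4K25^Kp}m,\qquad \sum_j\pi_j^2s_j\le\frac{8K^225^Kp}{m^2}.$$
Since $5^K\le5n^{0.09}$, the bound (6) is at most
$$C\Bigl(\frac p{n\log n}+\frac1{\sqrt n}+\frac p{n^{3/2}}+\frac{\sqrt p}{n^{0.9}}\Bigr).$$
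The last term is the geometric mean of $n^{-1/2}$ and $pn^{-1.3}$, so the first two terms dominate. $\square$

### B.2 Reduction of the lower bounds to testing

**Adding meta-states.** Start from a chain of the form (2), and regard all its states as one block $\circ$. Add states $3,\ldots,r$, each forming its own block. On these $r-1$ blocks, let
$$S=\tfrac12I+\frac1{2(r-1)}\mathbf 1\mathbf 1^\top.$$
Keep the two old columns of $V$, and let column $k\ge3$ be the point mass at state $k$. An old state with aggregation distribution $u$ receives the row $(S_{\circ\circ}u^\top,S_{\circ3},\ldots,S_{\circ r})$. State $k$ receives the row $(S_{k\circ}/2,S_{k\circ}/2,S_{k3},\ldots,S_{kr})$. When $r=2$, nothing changes.

Each block has stationary mass $1/(r-1)$, and
$$\operatorname{tr}Q=S_{\circ\circ}(r-1+\beta),\qquad S_{\circ\circ}\ge\tfrac12. \tag{9}$$
For $x\in\mathbb R^r$, put $\tilde x=((x_1+x_2)/2,x_3,\ldots,x_r)$. Averaging over the sign $y$ gives
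$$(r-1)\,x^\top U^\top\Pi Ux=\|S\tilde x\|^2+S_{\circ\circ}^2\Bigl(\frac{x_1-x_2}2\Bigr)^2\sum_jw_ja_j^2.$$
Suppose that $w_0\ge1/4$. Then each of the anchors $(0,\pm),3,\ldots,r$ has mass at least $1/(8r)$. Also $|\beta|\le3/4$, so every entry of $Q$ is at least $1/(16r)$, and $t_*$ can be chosen to depend only on $r$. Hence Assumptions 1–2 hold whenever
$$w_0\ge\tfrac14\quad\text{and}\quad\gamma\le c_r\sum_jw_ja_j^2. \tag{10}$$

**Cloning states.** A state $x$ can be replaced by $k$ copies, each with rows $u_x$ and $v_x/k$. This changes neither $Q$ nor $U^\top\Pi U$. The new data are simulated by choosing a uniformly random copy at each visit. The copies of each of the anchors $(0,\pm),3,\ldots,r$ form a zone, and all other zones are singletons.

When balance is not required, we reach exactly $p$ states by cloning some other state, so that all zones are singletons. In every construction below, these anchors, the zones and the numbers of copies are nonrandom and may be revealed to the estimator.

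**A Poisson experiment.** Write $w_j=\lambda_j/\Lambda$, where $\lambda_0=1$ and $\Lambda=\sum_j\lambda_j$. Let the labels arrive on $[0,1]$ according to independent Poisson processes of rates $4n\lambda_j$. We observe their order $I_1,\ldots,I_N$. From now on, $N_j$ denotes the number of arrivals of label $j$.

Given the labels, let $\xi_t$, $t<N$, be independent signs with means $a_{I_t}b_{I_{t+1}}$. The *trajectory experiment* reveals every $\xi_t$. The *pair experiment* reveals $\xi_t$ only for odd $t$.

Given the parameters and $N$, the labels are independent with law $w$. Also $\mathbb P(N<2n)\le1/n$. On the event $N\ge2n$, each experiment simulates the corresponding data exactly, as follows. Generate a stationary block trajectory, or independent block transitions, from $S$. At a time $t$ in block $\circ$, output $(I_t,Y_t)$. Here $Y_t=Y_{t-1}\xi_{t-1}$ if the preceding state of the same trajectory or pair is also in block $\circ$. Otherwise, $Y_t$ is a fresh uniform sign.

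**Proposition 4 (Testing).** Let $n\ge20$, and consider two priors on $(\lambda,a,b)$ whose mixture laws in the relevant Poisson experiment are within $1/2$ in total variation. Suppose that, with probability at least $0.9$, the first prior gives a chain in the class with $\beta\le\beta_0$. Suppose that the second does so with $\beta\ge\beta_0+\Delta$. Then the minimax risk is at least $\Delta/(40\sqrt r)$.

*Proof.* Apply an estimator to the simulated data, and compare $\operatorname{tr}\hat Q$ with the value of (9) at $\beta_0+\Delta/2$. The two error probabilities of this test sum to at least $1/2$. Exceptional parameters and failed simulations contribute at most $0.2+2/n\le0.3$. Hence some chain in the class has $|\operatorname{tr}\hat Q-\operatorname{tr}Q|\ge\Delta/4$ with probability at least $0.1$. Finally, $L(\hat Q,Q)\ge|\operatorname{tr}\hat Q-\operatorname{tr}Q|/\sqrt r$. $\square$

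**The term $n^{-1/2}$.** Use label $0$ and one further label $*$, with $\lambda_*=a_*=1$. Compare $b_*=0$ with $b_*=\delta=1/(4\sqrt n)$. Only the signs between two consecutive occurrences of $*$ change their law. The Kullback–Leibler divergence of the second experiment from the first is at most $\delta^2\mathbb EN=1/2$.

Pinsker's inequality and Proposition 4 give a lower bound $c/\sqrt n$ in both sampling schemes. For $p\ge p_0(r,\rho)$, cloning the $r+2$ states in proportion to their masses makes these chains $\rho$-balanced. The risks are nonincreasing in $n$, so this also settles bounded $n$. We assume from now on that $n$ is large.

### B.3 Lower bounds for independent transitions

For $K\ge1$, let $z^{(0)}<\cdots<z^{(K)}$ be the points of $[1/\rho,\rho]$ at which $T_{K,\rho}(z^{(i)})=(-1)^i$. For $K=0$, take $z^{(0)}=1$. The Lagrange weights
$$\ell_i=\prod_{l\ne i}\frac{z^{(l)}}{z^{(l)}-z^{(i)}}$$
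satisfy $\sum_i\ell_i\phi(z^{(i)})=\phi(0)$ for every polynomial $\phi$ of degree at most $K$. Their signs are $(-1)^i$, so taking $\phi=T_{K,\rho}$ gives $\sum_i|\ell_i|=\Theta$.

Let $(z,\varepsilon)$ equal $(z^{(i)},(-1)^i)$ with probability proportional to $|\ell_i|/z^{(i)}$, and write $\bar z=\mathbb Ez$. Then
$$\mathbb E[\varepsilon z]=\bar z/\Theta,\qquad \mathbb E[\varepsilon z^s]=0\quad(2\le s\le K+1). \tag{11}$$

For $j=1,\ldots,J$, draw independent copies $(z_j,\varepsilon_j)$ and independent uniform signs $\sigma_j$. Given a scale $\mu>0$, define two priors by
$$\lambda_j=\mu z_j,\qquad a_j=\sigma_j,\qquad b_j=\pm\varepsilon_j\sigma_j. \tag{12}$$
Besides label $0$, we may include a label $*$ with $\lambda_*=a_*=1$ and $b_*=0$. In either case,
$$\beta=\pm\frac\mu\Lambda\sum_{j=1}^J\varepsilon_jz_j.$$

**Proposition 5 (Indistinguishability).** Put $\bar x=4n\mu\rho$, and suppose that $\vartheta=17\bar x/(K+2)\le1/2$. The two mixture laws in the pair experiment satisfy
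$$\operatorname{TV}\le2J\vartheta^{K+2}.$$
If the label $*$ is absent, they also satisfy
$$\operatorname{TV}\le2J(\bar x+n^{-1})\vartheta^{K+2}.$$

*Proof.* Pass from one prior to the other by changing the sign in (12) for one label at a time. Consider the step at label $j$, and condition on $(z_i,\varepsilon_i)$ for all $i\ne j$.

Given $N_j=k$ and $a_jb_j=\pm1$, the law of the observations does not depend on $z_j$. Call this law $\mathbb L_{k,\pm}$. With $x=4n\mu z$, the difference between the two mixtures at this step is
$$\sum_{k\ge0}\mathbb E\Bigl[\varepsilon e^{-x}\frac{x^k}{k!}\Bigr](\mathbb L_{k,+}-\mathbb L_{k,-}). \tag{13}$$
If $k\le1$, at most one of $a_j,b_j$ enters the pair experiment, and it is a uniform sign. So $\mathbb L_{k,+}=\mathbb L_{k,-}$. For $k\ge2$, expand the exponential and use (11) to get
$$\sum_{k\ge2}k^2\Bigl|\mathbb E\Bigl[\varepsilon e^{-x}\frac{x^k}{k!}\Bigr]\Bigr|\le\sum_{s\ge K+2}\frac{s^2(2\bar x)^s}{s!}\le\sum_{s\ge K+2}\Bigl(\frac{6e\bar x}s\Bigr)^s\le2\vartheta^{K+2}. \tag{14}$$
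Summing over the $J$ steps proves the first bound.

For the second bound, it suffices by (13)–(14) to show that
$$\operatorname{TV}(\mathbb L_{k,+},\mathbb L_{k,-})\le k^2(\bar x+n^{-1}).$$
The label sequence has the same law under both measures. Suppose that every pair ending in $j$ begins either with label $0$ or with a label that occurs only once. The sign of each such pair is then uniform and independent of all other observations. In the first case this is because $a_0=0$. In the second it is because the first label has a sign $\sigma_i$ that is used nowhere else. For such label sequences, $b_j$ has no effect.

It remains to bound the probability of the other sequences. Given $N_j=k$, the arrival times of $j$ are independent and uniform. For each of them, consider the latest earlier arrival with a label $i\ne j$, if there is one. When $i\ne0$, the Poisson property shows that $i$ has another arrival with conditional probability at most $4n\lambda_i\le\bar x$. Also, two specified arrivals of $j$ have no arrival of $0$ between them with probability at most $1/(2n)$. The exceptional sequences therefore have probability at most $k\bar x+k^2/(4n)$. $\square$

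**Lower bound in Theorem 1.** We may assume $p\ge\sqrt n$, since otherwise $n^{-1/2}$ dominates. Include the label $*$, and choose
$$K=\lceil4\log n\rceil,\qquad \rho=K,\qquad \mu=\frac1{136n},\qquad J=\Bigl\lfloor\min\Bigl\{\frac{p-r-2}2,\frac1{\mu\bar z}\Bigr\}\Bigr\rfloor.$$
Then $\Theta\le((K+1)/(K-1))^K\le9$ and $\vartheta\le1/2$. Since $1/K\le\bar z\le K$, we have $c\sqrt n\le J\le136nK$. Proposition 5 gives $\operatorname{TV}\le68nK2^{-K}\to0$.

The sums $\sum_jz_j$ and $\sum_j\varepsilon_jz_j$ have means at least $J/(9K)$ and standard deviations at most $K\sqrt J$. With probability tending to one, both are within a factor two of their means. On that event $\Lambda\le4$, so $w_0=w_*\ge1/4$ and (10) holds. Moreover, $\beta$ has the sign of its prior, and
$$|\beta|\ge\frac{J\mu\bar z}{72}\ge c\min\Bigl\{1,\frac p{n\log n}\Bigr\}.$$
Proposition 4 completes the proof. $\square$

**Proof of Theorem 2(i).** By monotonicity, we may assume $n\ge\sqrt p$. Choose $\rho'\in(1,\rho)$ such that $((\rho'-1)/(\rho'+1))^K\ge\kappa^K/2$. Use (12) with $\rho'$ in place of $\rho$, omit the label $*$, and set
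$$J=\Bigl\lfloor\frac p{8r\rho}\Bigr\rfloor,\qquad \mu=\frac{2(r-1)}{p-2(r-1)J\bar z}. \tag{15}$$
Then $2/p\le\mu\le3r/p$. For large $p$, the mean $\bar\Lambda=1+J\mu\bar z$ satisfies $c_r\rho^{-2}\le\bar\Lambda-1\le3/8$. By Chebyshev's inequality, with probability tending to one,
$$\Lambda=(1+o(1))\bar\Lambda,\qquad \beta=\pm(1+o(1))\frac{\bar\Lambda-1}{\bar\Lambda\,\Theta},\qquad \sum_jw_ja_j^2=1-\frac1\Lambda.$$
Thus (10) holds for $\gamma\le\gamma_0/\rho^2$. Also $|\beta|\ge c_r\rho^{-2}\kappa^K\ge c\kappa^K$, where the last step uses $\rho^{-2}\ge\gamma/\gamma_0$.

We next arrange balance. By (15), a state $(j,y)$ with $j\ge1$ has mass
$$\frac{\mu z_j}{2(r-1)\Lambda}=\frac{z_j}p\cdot\frac{\bar\Lambda}\Lambda.$$
For large $p$ this lies in $[1/(\rho p),\rho/p]$, because $\rho'<\rho$. Distribute the remaining $p-2J$ states as copies of the anchors $(0,\pm),3,\ldots,r$, in proportion to their masses at $\Lambda=\bar\Lambda$. Each copy has mass
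$$\frac{1+o(1)}p\cdot\frac{p-2J\bar z}{p-2J}.$$
The second factor differs from one by $2J|1-\bar z|/(p-2J)\le(\rho-1)/(2\rho)$. Hence the chain is $\rho$-balanced for large $p$.

Finally, $\bar x=O(n/p)$ and $1/n\le n/p$. The second bound of Proposition 5 gives
$$\operatorname{TV}\le C_{K,r,\rho}\,p\,(n/p)^{K+3}\longrightarrow0.$$
Proposition 4 completes the proof. $\square$

**The conditions of [4].** For these balanced chains, $(V\mathbf 1)_j\ge\pi_j\ge1/(\rho p)$, and (3) gives $\lambda_{\max}(V^\top V)\le C/p$. The anchor zones give $V^\top V\succeq(\gamma^2/p)I$, and Assumption 2 gives $U^\top U\succeq(\gamma p/\rho)I$. So the smallest nonzero eigenvalue of $P^\top P$ is at least $\gamma^3/\rho$.

All entries of $P$ are at most $C/p$. The copies of $(0,\pm)$ form a constant fraction of the states, and all entries of their rows are at least $c/p$. Thus $P^\top P$ is positive, and the entries of $\Pi^{-1/2}P^\top\Pi^2P\Pi^{-1/2}$ are within a constant factor of one another. The same is then true of its Perron vector, which is the first right singular vector of $\Pi P\Pi^{-1/2}$.

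### B.4 Lower bounds for a trajectory

**Arbitrary stationary distribution.** Put $J=\lfloor(p-r)/2\rfloor$ and $\zeta=4e^4n/J$. We may assume $\zeta\le1/2$, since otherwise $p/n^{3/2}\le Cn^{-1/2}$.

Choose the labels $j=1,\ldots,J$ independently. With probability $n/J$, set $\lambda_j=1/n$ and $\sigma_j=0$. Otherwise, set $\lambda_j=1/J$ and let $\sigma_j$ be a uniform sign. Put $a_j=\sigma_j$. Under the first prior $b_j=0$, and under the second $b_j=\delta\sigma_j$, where $0<\delta\le1/2$.

With probability at least $1-1/n$, at most $2n$ labels have $\sigma_j=0$. Then $\Lambda\le4$ and $\sum_jw_ja_j^2\ge1/8$. So (10) holds, with $\beta=0$ under the first prior and $\beta\ge\delta/8$ under the second.

Let $\mathcal G$ consist of the label sequence and the signs $\xi_t$ with $I_{t+1}=0$. The joint law of $\mathcal G$ and $(\lambda,\sigma)$ is the same under both priors. The likelihood of $\mathcal G$ is proportional to
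$$\prod_{j=1}^J\Bigl[e^{-4n\lambda_j}(4n\lambda_j)^{N_j}\prod_{t:\,I_t=j,\ I_{t+1}=0}(1+\sigma_j\xi_t)\Bigr].$$
Hence the $\sigma_j$ are independent given $\mathcal G$, and they have two properties.

- If $j$ occurs once and is not followed by $0$, then $\mathbb E[\sigma_j\mid\mathcal G]=0$.
- If $N_j=k\ge2$, the posterior odds give $\mathbb P(\sigma_j\ne0\mid\mathcal G)\le(J/n)e^4(2n/J)^k\le\zeta^{k-1}$.

Under the first prior, the remaining signs are independent and uniform given $\mathcal G$. Only those indexed by $\mathcal T=\{t<N:I_t\ne0,\ I_{t+1}\ne0\}$ are affected by $\delta$. By orthogonality of products of these signs, the likelihood ratio $\mathcal L$ satisfies
$$\mathbb E_0[\mathcal L^2\mid\mathcal G]=\sum_{\mathcal S\subseteq\mathcal T}\delta^{2|\mathcal S|}\Bigl(\mathbb E\Bigl[\prod_{t\in\mathcal S}\sigma_{I_t}\sigma_{I_{t+1}}\Bigm|\mathcal G\Bigr]\Bigr)^2,$$
where $\mathbb E_0$ refers to the first prior.

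Split $\mathcal S$ into maximal runs of consecutive times, and consider a label $j$ at the start of a run. If $N_j=1$, then $\sigma_j$ appears exactly once in the product, and the term vanishes by the first property. If $N_j\ge2$, its factor in the conditional expectation has absolute value at most $\zeta^{N_j-1}$. All other factors have absolute value at most one.

The set $\mathcal S$ is determined by the starts and lengths of its runs. We overcount by letting each occurrence of a repeated label start a run of any length, with length zero meaning no run. This gives
$$\mathbb E_0[\mathcal L^2\mid\mathcal G]\le\prod_{j\ge1:\,N_j\ge2}\Bigl(1+\zeta^{2(N_j-1)}\bigl[(1-\delta^2)^{-N_j}-1\bigr]\Bigr). \tag{16}$$
By convexity, $(1-\delta^2)^{-k}-1\le2^{k+1}\delta^2$. Since $\zeta\le1/2$, the right side of (16) is at most $\exp(8\zeta^2\delta^2N)$.

Now $\mathbb EN\le12n$, so $N\le120n$ with probability at least $0.9$. Therefore
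$$\operatorname{TV}\le0.1+\tfrac12\bigl(e^{960n\zeta^2\delta^2}-1\bigr)^{1/2}.$$
This is at most $1/2$ for $\delta=c\min\{1,p/n^{3/2}\}$, and Proposition 4 applies.

**Balanced chains.** Use the weights and the cloning of (15) with $K=0$, so that $\lambda_j=\mu$ is deterministic. These chains belong to the $\rho$-balanced class for $p\ge p_0(r,\rho)$. Let every $\sigma_j$ be a uniform sign, put $a_j=\sigma_j$, and again compare $b_j=0$ with $b_j=\delta\sigma_j$. The values of $\beta$ differ by at least $c\delta$.

The proof of (16) applies with $\zeta$ replaced by one. It gives
$$\mathbb E_0[\mathcal L^2\mid\mathcal G]\le e^{2\delta^2N_{\rm rep}},\qquad N_{\rm rep}=\sum_{j\ge1:\,N_j\ge2}N_j.$$
Here $\mathbb EN_{\rm rep}\le\sum_{j\ge1}\mathbb E[N_j(N_j-1)]=J(4n\mu)^2\le Cn^2/p$. Markov's inequality, used as above, gives $\operatorname{TV}\le1/2$ for $\delta=c\min\{1,\sqrt p/n\}$. Proposition 4 and the $n^{-1/2}$ bound of Appendix B.2 complete the proof of Theorem 3. $\square$
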